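# Low-Temperature Sampling of Kernel Gibbs Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Many distributions in machine learning describe $N$ particles that repel one another through a positive semi-definite kernel. Examples include randomized quadrature rules, posteriors of two-layer neural networks, and a class of antiferromagnetic spin systems. In quadrature, these Gibbs measures are used at inverse temperatures $\beta$ far above $N$, where the existence of an efficient sampler has been an open problem. We determine the tractable range of $\beta$ up to an absolute constant. For every kernel bounded by one, on any state space and in any external field, the Gibbs sampler mixes in $\mathcal O(N\log N)$ single-particle updates when $\beta\le N^2/(144\log 4N)$. Conversely, approximate sampling is NP-hard on finite state spaces once $\beta$ may be as large as $204N^2/\log N$. The upper bound comes from viewing a Gibbs sample as a balanced half of two independent samples. The signs that select this half are free of external fields, and we bound their covariance independently of the rank and spectrum of the kernel.

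## 1 Introduction

Repulsion is a common way to make a finite set of points represent a distribution well. Given a positive semi-definite kernel $k$ and probability measures $\nu_1,\dots,\nu_N$ on a space $\mathcal X$, it can be encoded in the *kernel Gibbs measure*

$$
P(\mathrm d\boldsymbol x)\;\propto\;\exp\Big(-\frac{\beta}{N^2}\sum_{i<j}k(x_i,x_j)\Big)\prod_{i=1}^N\nu_i(\mathrm dx_i). \tag{1}
$$

Here $\beta>0$ is the inverse temperature, and any external field is absorbed into the $\nu_i$. Such measures arise in probabilistic herding (Rouault et al., 2024), in mean-field neural networks (Mei et al., 2018; Chewi et al., 2024), and in graphical models (Koehler et al., 2022).

Rouault et al. (2024) proved that quadrature nodes drawn from Eq. (1) give tighter confidence intervals than independent nodes when $\beta\gg N$, the classical scale being $\beta\propto N^2$. They left open how to draw the nodes, and asked for mixing time guarantees; see also Rouault et al. (2025). General criteria for rapid mixing require the total influence on a particle to be bounded, which means $\beta=\mathcal O(N)$. Near $\beta=N^2$ this influence is almost linear in $N$, and the energy is in general not convex in the positions.

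Our main contribution is to show that the computational threshold lies at $\beta\asymp N^2/\log N$. Below a constant multiple of this scale, entropy tensorizes under $P$ with constant $9/8$, and the Gibbs sampler mixes in $\mathcal O(N\log N)$ updates from any starting point (Theorem 3.3). Above a larger multiple, no polynomial-time sampler exists unless $\mathsf{NP}=\mathsf{RP}$ (Theorem 3.5). In particular, the classical scale $\beta=bN^2$ is intractable in the worst case for every fixed $b>0$. We are not aware of an earlier sampling guarantee that covers all bounded kernels at $\beta=N^{2-o(1)}$.

**Notations:** We write $\boldsymbol x=(x_1,\dots,x_N)$, $[n]=\{1,\dots,n\}$ and $\theta=\beta/N^2$. The reproducing kernel Hilbert space of $k$ is $\mathcal H_k$, and $\phi(x)=k(x,\cdot)$. For $F\ge0$, let $\mathrm{Ent}(F)=\mathbb E[F\log F]-\mathbb EF\log\mathbb EF$. The same quantity under the conditional law of $x_i$ given the other particles is $\mathrm{Ent}_i(F)$. Logarithms are natural.

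## 2 Background

This section describes the sampler, three applications, and related work.

**The Gibbs Sampler** Each step picks $i\in[N]$ uniformly and redraws $x_i$ from its conditional law,

$$
P(\mathrm dx_i\mid \boldsymbol x_{-i})\;\propto\;\exp\Big(-\theta\sum_{j\ne i}k(x_i,x_j)\Big)\nu_i(\mathrm dx_i). \tag{2}
$$

A mixing time bound therefore reduces sampling on $\mathcal X^N$ to sampling on $\mathcal X$.

**Illustrative Applications**

*1. Probabilistic Herding:* The measure of Rouault et al. (2024) is Eq. (1) with $\mathcal X=\mathbb R^d$ and $\nu_i\propto e^{-\beta V/N}$, for a confining potential $V$. One can also select a coreset from a finite candidate set with probability proportional to $\exp(-\frac\beta2\mathrm{MMD}^2)$, where MMD is the maximum mean discrepancy to the target. Expanding the square again gives Eq. (1).

*2. Two-Layer Neural Networks:* Let $h_{\boldsymbol x}(z)=\frac1N\sum_i\Psi(z,x_i)$, and let $\mathcal L(\boldsymbol x)=\frac12\mathbb E_{(z,y)}(h_{\boldsymbol x}(z)-y)^2$ be the empirical risk. The measure proportional to $e^{-\beta\mathcal L}$ times a product prior has the form of Eq. (1), with $k(x,x')=\mathbb E_z[\Psi(z,x)\Psi(z,x')]$. With $\beta=N/\sigma$, it is the stationary law of $N$-particle mean-field Langevin dynamics at temperature $\sigma$. With $\beta=n_{\rm obs}/\varsigma^2$, it is the Bayesian posterior given $n_{\rm obs}$ observations with Gaussian noise of variance $\varsigma^2$.

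*3. Ising Models:* Let $P(s)\propto\exp(-\frac12s^\top Js+h^\top s)$ on $\{\pm1\}^N$, with $J\succeq0$. This is Eq. (1) with $\mathcal X=[N]\times\{\pm1\}$, $k((i,s),(j,s'))=ss'J_{ij}$, $\beta=N^2$, and $\nu_i$ supported on $\{i\}\times\{\pm1\}$.

**Existing Sampling Guarantees** Spectral conditions give log-Sobolev inequalities and rapid mixing when the eigenvalues of the interaction matrix lie in a short interval (Bauerschmidt and Bodineau, 2019; Eldan et al., 2022; Anari et al., 2022). For a general bounded kernel, this requires $\beta=\mathcal O(N)$. The Ising sampler of Koehler et al. (2022) allows large repulsive eigenvalues at a cost exponential in their sum, which is polynomial for $\beta=\mathcal O(N\log N)$. They also prove hardness for a single, very large repulsive eigenvalue. Anari et al. (2024) and Mikulincer and Sohn (2025) treat Ising models with one repulsive outlier. Kondratiev et al. (2013) prove a spectral gap for birth-and-death dynamics at all densities when $1-e^{-\theta k}$ is positive definite, a property that does not follow from positive definiteness of $k$. Finally, Wang (2024) and Chewi et al. (2024) prove log-Sobolev inequalities that are uniform in $N$ for convex mean-field energies, in the regime where $\beta/N$ is fixed.

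**Kernel Thinning** Kernel halving keeps one point from each of $N$ pairs $(x_i,x_i')$. It does so by choosing signs $s_i$ that balance the sum $\sum_i s_i(\phi(x_i)-\phi(x_i'))$ (Dwivedi and Mackey, 2024). For any bounded kernel and any fixed $f\in\mathcal H_k$, the resulting integration error is $\mathcal O(\sqrt{\log N}/N)$ (Dwivedi and Mackey, 2022). The Gram–Schmidt walk design of Harshaw et al. (2024) achieves such balance while keeping the covariance of the signs bounded. We use halving as a tool of analysis, and prove both properties for the signs that $P$ itself induces.

## 3 Sampling Kernel Gibbs Measures

Our upper bounds hold under two assumptions.

**Assumption 3.1 (Bounded kernel).** $\mathcal X$ is a standard Borel space. The kernel $k$ is measurable, symmetric and positive semi-definite, with $\kappa:=\sup_xk(x,x)<\infty$.

**Assumption 3.2 (Temperature).** $N\ge2$ and $\beta\kappa\le N^2/(144\log 4N)$.

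Nothing is assumed about the $\nu_i$, the dimension of $\mathcal X$, or the smoothness and spectrum of $k$.

**Theorem 3.3 (Rapid mixing).** *Suppose Assumptions 3.1 and 3.2 hold.*

*(i) For every bounded measurable $F\ge0$,*

$$
\mathrm{Ent}_P(F)\le\frac98\sum_{i=1}^N\mathbb E_P\,\mathrm{Ent}_i(F). \tag{3}
$$

*(ii) For every $\varepsilon\in(0,1)$ and every initial configuration, the law of the Gibbs sampler after $t\ge4N\log(2N/\varepsilon)$ steps is within $\varepsilon$ of $P$ in total variation.*

The proof is in Appendix A.1. For a product measure, Eq. (3) holds with constant $1$. The order $N\log N$ cannot be improved in general, since that many steps are needed to update every particle.

The idea is to draw two independent configurations from $P$, pair their $i$-th particles, and forget which configuration each particle came from. The forgotten labels follow an Ising model with *zero* external field, whatever the $\nu_i$ are. Its partition function is a Gaussian integral of a product of cosines. The covariance bound we need would be easy if this product were positive. The product changes sign, however, and its integral can be exponentially small in $N/\log N$, so a union bound does not control the negative part. Our main technical step, Lemma A.4, bounds that part *relative* to the integral.

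Despite Eq. (3), the particles are far from independent.

**Proposition 3.4 (Fluctuations).** *Suppose Assumptions 3.1 and 3.2 hold. For $f\in\mathcal H_k$ with $\|f\|_{\mathcal H_k}\le1$, let $\bar f=\frac1N\sum_if(x_i)$. Then, for all $r>0$,*

$$
P\big(|\bar f-\mathbb E_P\bar f|\ge r\big)\le4e^{-\beta r^2/4}.
$$

At the largest admissible $\beta$, averages thus fluctuate around their means by $\mathcal O(\sqrt{\kappa\log N}/N)$, the scale attained by kernel halving. Our next result shows that the logarithm in Assumption 3.2 is necessary.

**Theorem 3.5 (Hardness).** *Consider instances of Eq. (1) with $|\mathcal X|\le N$, $\kappa=1$, $\nu_1=\dots=\nu_N$ and $\beta\le204N^2/\log N$.*

*(i) Unless $\mathsf{NP}=\mathsf{RP}$, no randomized algorithm running in time polynomial in $N$ and the input length samples every such instance to within $1/4$ in total variation.*

*(ii) For infinitely many $N$, there are such an instance and an initial configuration from which the Gibbs sampler needs $\exp(\Omega(N^{2/31}))$ steps to come within $1/4$ of $P$.*

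The proof is in Appendix A.4. Because occupation numbers are integers, summing over them produces periodic terms of size $e^{-2\pi^2/\theta}$ in the free energy. When $\theta$ is a large multiple of $1/\log N$, there are enough particles to amplify these terms until they encode a maximum cut. Scaling the kernel down extends the hardness to every larger $\beta$.

**Remark 3.6 (Consequences for the applications).**

1. *Probabilistic Herding:* Theorem 3.3 applies to the measure of Rouault et al. (2024) in every dimension and for every confining potential. On a set of $M$ candidates with given weights $\nu_i$, one can maintain the table $\sum_jk(\cdot,x_j)$. A sample then costs $\mathcal O(MN\log(N/\varepsilon))$ kernel evaluations and arithmetic operations.

2. *Two-Layer Neural Networks:* Let $|\Psi|\le1$. For the Bayesian posterior, Assumption 3.2 holds when $N^2/\log4N\ge144\,n_{\rm obs}/\varsigma^2$. At a fixed noise level, width of order $\sqrt{n_{\rm obs}\log n_{\rm obs}}$ therefore suffices for neuron-wise Gibbs sampling to mix in $\mathcal O(N\log N)$ updates. For Langevin dynamics, the condition is $N/\log4N\ge144/\sigma$. If each conditional law in Eq. (2) satisfies the log-Sobolev inequality $\mathrm{Ent}(f^2)\le\frac2\alpha\mathbb E\|\nabla f\|^2$, then Eq. (3) gives the same inequality for $P$ with $8\alpha/9$ in place of $\alpha$. The required width does not depend on $\alpha$, which can be exponentially small in $1/\sigma$.

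3. *Ising Models:* Glauber dynamics mixes in $\mathcal O(N\log N)$ steps for every field $h$ and every $J\succeq0$ with $\max_iJ_{ii}\le1/(144\log4N)$. The rank of $J$ is arbitrary, and its norm can be of order $N/\log N$.

## 4 Conclusions, Limitations & Future Work

Sampling a kernel Gibbs measure reduces to $\mathcal O(N\log N)$ single-particle problems up to $\beta\asymp N^2/\log N$, and is NP-hard beyond that scale. Three limitations remain. First, our constants are not optimized, and we do not know whether there is a sharp critical constant. Second, on a continuous space of high dimension, the update in Eq. (2) may itself be expensive. Third, the hard instances use kernels that depend on $N$, so a fixed kernel in a fixed dimension may remain tractable at lower temperatures. It would also be useful to extend Theorem 3.3 to convex energies that are not quadratic, such as the logistic risk.

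---

# Supplementary Material

Appendix A.1 deduces Theorem 3.3 from a variance bound. Appendix A.2 reduces that bound, and Proposition 3.4, to a statement about random signs, which is proved in Appendix A.3. Appendix A.4 proves Theorem 3.5. Appendix A.5 contains two auxiliary lemmas on Gaussian integrals.

## A Proofs

**Additional Notation** Set

$$
\tau=\frac1{72\log4N},\qquad\eta=4\tau,\qquad\delta=2Ne^{-1/(2\tau)}=2N(4N)^{-36}.
$$

Assumption 3.2 says that $2\theta\kappa\le\tau$. For $n\le N$, let $\mathscr P_n$ be the set of probability measures on $\mathcal X^n$ proportional to $\exp(-\theta\sum_{i<j\le n}k(x_i,x_j))\prod_{i\le n}\nu_i(\mathrm dx_i)$, where the $\nu_i$ range over all probability measures. Conditioning on one particle maps $\mathscr P_n$ into $\mathscr P_{n-1}$. Reweighting by a product of bounded positive one-particle functions preserves $\mathscr P_n$.

### A.1 Proof of Theorem 3.3

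The following bound is a form of spectral independence (Anari et al., 2020). It is proved in Appendix A.2.

**Proposition A.1.** *Suppose Assumptions 3.1 and 3.2 hold. For every $P\in\mathscr P_n$ and all bounded measurable $f_1,\dots,f_n$,*

$$
\mathrm{Var}_P\Big(\sum_if_i(x_i)\Big)\le(1+\eta)\sum_i\mathrm{Var}_P\big(f_i(x_i)\big).
$$

We pass from variance to entropy by the fractional log-concavity argument of Anari et al. (2022), and then use the induction of Carlen et al. (2003) and Alev and Lau (2020). We give the details because $\mathcal X$ is general.

*Step 1: a Hölder inequality.* Let $P\in\mathscr P_n$ and $p=1+\eta$. Let $z_i=z_i(x_i)$ be bounded and bounded away from zero, with $\mathbb E_Pz_i=1$. For $t\in[0,1]$, define

$$
z_{i,t}=1+t(z_i-1),\qquad a_{i,t}=\frac{z_i-1}{z_{i,t}},\qquad H(t)=\log\mathbb E_P\prod_iz_{i,t}^{1/p}.
$$

The measure $P_t\propto\prod_iz_{i,t}^{1/p}\,P$ lies in $\mathscr P_n$, so Proposition A.1 gives

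$$
H''(t)=\frac1{p^2}\mathrm{Var}_{P_t}\Big(\sum_ia_{i,t}\Big)-\frac1p\sum_i\mathbb E_{P_t}a_{i,t}^2\le0.
$$

Since $H(0)=H'(0)=0$, we obtain $\mathbb E_P\prod_iz_i^{1/p}\le1$.

*Step 2: subadditivity.* By approximation and scaling, assume that $F$ is bounded away from zero and $\mathbb E_PF=1$. Take $z_i=\mathbb E[F\mid x_i]$. The variational inequality $\mathbb E[FG]\le\mathrm{Ent}(F)+\log\mathbb Ee^G$, with $G=\frac1p\sum_i\log z_i$, yields

$$
\sum_i\mathrm{Ent}\big(\mathbb E[F\mid x_i]\big)\le(1+\eta)\,\mathrm{Ent}(F). \tag{A.1}
$$

*Step 3: induction.* Let $C_n$ be the smallest constant such that $\mathrm{Ent}(F)\le C_n\sum_i\mathbb E\,\mathrm{Ent}_i(F)$ throughout $\mathscr P_n$. Then $C_1=1$. For $n\ge2$, sum the identity

$$
\mathrm{Ent}(F)=\mathrm{Ent}(\mathbb E[F\mid x_i])+\mathbb E\,\mathrm{Ent}(F\mid x_i)
$$

over $i$. Apply Eq. (A.1) to the first terms and the definition of $C_{n-1}$ to the second. This gives

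$$
(n-1-\eta)\,\mathrm{Ent}(F)\le C_{n-1}(n-1)\sum_j\mathbb E\,\mathrm{Ent}_j(F).
$$

As $\eta=1/(18\log4N)$, we conclude that

$$
C_N\le\prod_{n=1}^{N-1}\Big(1-\frac\eta n\Big)^{-1}\le e^{2\eta(1+\log N)}\le e^{1/9}<\frac98 .
$$

This proves (i).

*Step 4: mixing.* One step of the sampler maps a density $F$ with respect to $P$ to $\frac1N\sum_i\mathbb E[F\mid\boldsymbol x_{-i}]$. By convexity and Eq. (3), the new entropy is at most

$$
\mathrm{Ent}(F)-\frac1N\sum_i\mathbb E\,\mathrm{Ent}_i(F)\le\Big(1-\frac8{9N}\Big)\mathrm{Ent}(F).
$$

With probability at least $1-\varepsilon/2$, every particle is updated within the first $t_0=\lceil N\log(2N/\varepsilon)\rceil$ steps. Condition on a sequence of $t_0$ indices for which this happens.

Since $|k|\le\kappa$, each update has density at most $e^{2\theta\kappa N}$ with respect to the corresponding $\nu_i$, whatever the past. Applying this at the last update of each particle shows that the law at time $t_0$ is at most $e^{2\theta\kappa N^2}\bigotimes_i\nu_i$, which is at most $e^{3\theta\kappa N^2}P$. Its relative entropy is therefore at most $3\theta\kappa N^2\le N^2/2$.

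After $t_1=\lceil\frac94N\log(N/\varepsilon)\rceil$ further steps, the relative entropy is at most $\varepsilon^2/2$. By Pinsker's inequality, the total variation distance is then at most $\varepsilon/2$. Since $t_0+t_1\le4N\log(2N/\varepsilon)$, this proves (ii). $\square$

### A.2 Proofs of Propositions A.1 and 3.4

Both results follow from the next proposition, which is proved in Appendix A.3.

**Proposition A.2 (Balanced signs).** *Let $n\le N$, and let $v_1,\dots,v_n$ be vectors in a real Hilbert space with $\|v_i\|^2\le\tau$. Define $q(s)\propto\exp(-\frac12\|\sum_is_iv_i\|^2)$ on $\{\pm1\}^n$. Then, for all $a\in\mathbb R^n$ and all vectors $u$,*

$$
\mathbb E_q\Big(\sum_ia_is_i\Big)^2\le(1+4\tau)\|a\|^2,\qquad
\mathbb E_q\exp\Big\langle u,\sum_is_iv_i\Big\rangle\le2e^{\|u\|^2/2}.
$$

We use duplicate variables, as in Lebowitz (1974) and Percus (1975). Let $\boldsymbol x,\boldsymbol x'$ be independent with law $P\in\mathscr P_n$. For $s\in\{\pm1\}^n$, let $T_s$ exchange $x_i$ and $x_i'$ at every $i$ with $s_i=-1$. The maps $T_s$ form a group that preserves $(\bigotimes_i\nu_i)^{\otimes2}$. Let $w$ be the density of $(\boldsymbol x,\boldsymbol x')$ with respect to this measure.

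Write $m_i=\frac12(\phi(x_i)+\phi(x_i'))$ and $d_i=\frac12(\phi(x_i)-\phi(x_i'))$. After applying $T_s$, the quantity $k(x_i,x_j)+k(x_i',x_j')$ becomes $2\langle m_i,m_j\rangle+2s_is_j\langle d_i,d_j\rangle$. Hence, as a function of $s$,

$$
w\big(T_s(\boldsymbol x,\boldsymbol x')\big)\propto\exp\Big(-\frac12\Big\|\sum_is_iv_i\Big\|^2\Big),\qquad v_i=\sqrt{\theta/2}\,\big(\phi(x_i)-\phi(x_i')\big).
$$

These vectors satisfy $\|v_i\|^2\le2\theta\kappa\le\tau$. Drawing $s$ from the corresponding $q$ and applying $T_s$ resamples the pair from its conditional law given its orbit. It therefore preserves $P\otimes P$.

*Proof of Proposition A.1.* Put $a_i=f_i(x_i)-f_i(x_i')$. The map $T_s$ sends $a_i$ to $s_ia_i$, so

$$
\mathrm{Var}\Big(\sum_if_i\Big)=\frac12\mathbb E\Big(\sum_ia_i\Big)^2=\frac12\mathbb E\,\mathbb E_q\Big(\sum_is_ia_i\Big)^2\le\frac{1+\eta}2\sum_i\mathbb Ea_i^2=(1+\eta)\sum_i\mathrm{Var}(f_i).\qquad\square
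$$

*Proof of Proposition 3.4.* Take $a_i=f(x_i)-f(x_i')=\sqrt{2/\theta}\,\langle f,v_i\rangle$. For $\lambda\in\mathbb R$, Jensen's inequality and Proposition A.2 give

$$
\mathbb Ee^{\lambda N(\bar f-\mathbb E\bar f)}\le\mathbb Ee^{\lambda\sum_ia_i}=\mathbb E\,\mathbb E_qe^{\lambda\sum_is_ia_i}\le2e^{\lambda^2/\theta}.
$$

Markov's inequality with $\lambda=\pm\theta Nr/2$ completes the proof. $\square$

### A.3 Proof of Proposition A.2

We use the sine-Gordon representation (see Fröhlich and Park, 1978). Similar cosine products appear in the discrepancy analysis of Hoberg and Rothvoss (2019).

Work in the finite-dimensional span of $u,v_1,\dots,v_n$. Let $g$ be a standard Gaussian vector in this space, with law $\gamma$, and set $t_i=\langle g,v_i\rangle$. For $I\subseteq[n]$, define

$$
\cos_+t=\cos t\cdot\mathbf 1_{\{|t|<\pi/2\}},\qquad A(I)=\mathbb E\prod_{i\in I}\cos_+t_i,\qquad B=\Big\{\max_{i\le n}|t_i|\le1\Big\}.
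$$

Lemmas A.3 and A.4 show that, for all $I\subseteq[n]$ and $j\in[n]$,

$$
\mathbb E\Big[t_j^2\prod_{i\in I}\cos_+t_i\Big]\le\tau A(I),\qquad
\mathbb E\Big[\mathbf 1_{B^c}\prod_{i\in I}|\cos t_i|\Big]\le3\delta A(I). \tag{A.2}
$$

Write $A=A([n])$. Since $e^{-\|y\|^2/2}=\mathbb Ee^{\mathrm i\langle g,y\rangle}$,

$$
Z:=2^{-n}\sum_se^{-\|\sum_is_iv_i\|^2/2}=\mathbb E\prod_i\cos t_i.
$$

The products of $\cos t_i$ and of $\cos_+t_i$ agree on $B$, and differ elsewhere by at most $\prod_i|\cos t_i|$. Eq. (A.2) therefore gives

$$
Z\ge(1-3\delta)A,\qquad\mathbb E\prod_i|\cos t_i|\le(1+3\delta)A.
$$

Note that $3\delta\le1/8$. Completing the square proves the second claim:

$$
\mathbb E_qe^{\langle u,\sum_is_iv_i\rangle}=\frac{e^{\|u\|^2/2}}Z\,\mathbb E\Big[e^{-\mathrm i\langle g,u\rangle}\prod_i\cos t_i\Big]\le\frac{1+3\delta}{1-3\delta}\,e^{\|u\|^2/2}\le2e^{\|u\|^2/2}.
$$

For the first claim, the same representation gives

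$$
Z\sum_{i\ne j}a_ia_j\mathbb E_q[s_is_j]=-\mathbb E\Big[\sum_{i\ne j}a_ia_j\sin t_i\sin t_j\prod_{l\ne i,j}\cos t_l\Big]. \tag{A.3}
$$

On $B$, the cosines are positive and $\tan^2t_i\le3t_i^2$. There the integrand, including the minus sign, equals

$$
\Big(\sum_ia_i^2\tan^2t_i-\Big(\sum_ia_i\tan t_i\Big)^2\Big)\prod_l\cos t_l\;\le\;3\sum_ia_i^2t_i^2\prod_l\cos_+t_l.
$$

Thus $B$ contributes at most $3\tau A\|a\|^2$ to Eq. (A.3).

For $i\ne j$, let $I=[n]\setminus\{i,j\}$. Since $\cos_+t_i\cos_+t_j\ge1-(t_i^2+t_j^2)/2$, Eq. (A.2) gives $A\ge(1-\tau)A(I)\ge A(I)/2$. By Eq. (A.2) again, $B^c$ contributes at most

$$
6\delta A\sum_{i\ne j}|a_ia_j|\le6\delta NA\|a\|^2.
$$

Finally, $6\delta N\le(4N)^{-34}\le\tau/2$, so

$$
\mathbb E_q\Big(\sum_ia_is_i\Big)^2\le\Big(1+\frac{3\tau+\tau/2}{7/8}\Big)\|a\|^2=(1+4\tau)\|a\|^2.\qquad\square
$$

### A.4 Proof of Theorem 3.5

We reduce from computing the size $\mathrm{OPT}$ of a maximum cut in a graph $([m],E)$, which is NP-hard (Garey et al., 1976). By adding isolated vertices, we may assume that $m$ is large. All implied constants below are absolute. For $c\in[-1,1]^m$, let

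$$
\mathrm{cut}(c)=\frac12\sum_{\{u,v\}\in E}(1-c_uc_v).
$$

This function is multilinear, so its maximum is $\mathrm{OPT}$.

*Step 1: the instance.* Set

$$
R=m^5,\quad L=2m^3,\quad\lambda=m^8,\quad N=m^{31},\quad\theta=\Big\lceil\frac{3\log m}{2\pi^2}\Big\rceil^{-1},\quad\rho=e^{-2\pi^2/\theta}.
$$

Then $\theta\le204/\log N$ and $e^{-2\pi^2}m^{-3}\le\rho\le m^{-3}$.

Let $\mathcal J$ be the set of tuples $j=(u,v,s,r)$ with $\{u,v\}\in E$, $u<v$, $s\in\{\pm1\}$ and $r\in[R]$. Thus $|\mathcal J|\le m^7$. To each *type* $a\in\mathcal T:=\mathcal J\sqcup[m]$ we attach a vector $\psi_a\in\mathbb R^{\mathcal J}$:

- For $j\in\mathcal J$, the vector $\psi_j$ is the $j$-th standard basis vector.
- For a vertex $w$, the $(u,v,s,r)$ coordinate of $\psi_w$ is $(\mathbf 1_{w=u}+s\mathbf 1_{w=v})/L$. Hence $\|\psi_w\|^2\le2Rm/L^2\le1$.

Let $\mathcal X=\{\circ\}\cup(\mathcal T\times\{\pm\})$, with features $\varphi(\circ)=0$ and $\varphi(a,\pm)=\pm\psi_a$. Give $\circ$ the weight $\omega=1$, and every other state the weight $\omega=\lambda/(2N)$. Define

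$$
P(\boldsymbol x)\propto W(\boldsymbol x)\prod_i\omega(x_i),\qquad W(\boldsymbol x)=\exp\Big(-\frac\theta2\Big\|\sum_i\varphi(x_i)+\frac12\mathbf 1\Big\|^2\Big).
$$

Expanding the square gives Eq. (1) with $k(x,x')=\langle\varphi(x),\varphi(x')\rangle$, $\kappa=1$, $\beta=\theta N^2$ and equal $\nu_i$.

Let $n_{a,\pm}$ be the number of particles in state $(a,\pm)$, and let $T$ be the sum of these numbers. Call $M_a=n_{a,+}-n_{a,-}$ the *charge* of type $a$. Then

$$
W=\prod_{j\in\mathcal J}e^{-\theta(M_j+y_j)^2/2},\qquad y_{(u,v,s,r)}=\frac{M_u+sM_v}L+\frac12.
$$

*Step 2: Poissonization.* Let $Q$ be the law of independent $\mathrm{Poisson}(\lambda/2)$ variables $n_{a,\pm}$, reweighted by $W$. By the multinomial formula, the occupation numbers under $P$ have law proportional to

$$
\chi_T\,Q,\qquad\text{where }\chi_T=\prod_{l=0}^{T-1}(1-l/N)_+\in[0,1].
$$

Put $\Lambda=\lambda|\mathcal T|$, so that $m^9\le\Lambda\le2m^{15}$. The configuration with $T=0$ shows that the normalizing constant of $Q$ is at least $e^{-\Lambda-\theta|\mathcal J|/8}\ge e^{-9\Lambda/8}$. As $W\le1$, we get $\mathbb E_Qe^T\le e^{(e-1)\Lambda+9\Lambda/8}\le e^{3\Lambda}$, and so $Q(T>4\Lambda)\le e^{-\Lambda}$.

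When $T\le4\Lambda$, we have $\chi_T\ge1-8\Lambda^2/N\ge3/4$. Every event $\mathcal A$ determined by the occupation numbers therefore satisfies

$$
\tfrac12\big(Q(\mathcal A)-e^{-\Lambda}\big)\le P(\mathcal A)\le2Q(\mathcal A). \tag{A.4}
$$

*Step 3: summing over the charges in $\mathcal J$.* Let $p$ be the mass function of the difference of two independent $\mathrm{Poisson}(\lambda/2)$ variables. Under $Q$, the vertex charges $M=(M_w)_{w\in[m]}$ have law proportional to

$$
\prod_{w\in[m]}p(M_w)\prod_{j\in\mathcal J}G(y_j),\qquad G(y)=\sum_{l\in\mathbb Z}p(l)e^{-\theta(l+y)^2/2}. \tag{A.5}
$$

The function $p$ is symmetric and log-concave, with variance $\lambda$. It is therefore nonincreasing in $|l|$, and Chebyshev's inequality gives $p(0)\ge1/(8\sqrt\lambda)$. Moreover, $p(l)=e^{-\lambda}I_l(\lambda)$, where $I_l$ is the modified Bessel function. For $l\ge1$, the Bessel recurrence gives

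$$
p(l-1)-p(l)\le p(l-1)-p(l+1)=\frac{2l}\lambda p(l).
$$

Summing over $l$ yields $(1-2l^2/\lambda)p(0)\le p(l)\le p(0)$.

By Poisson summation,

$$
\vartheta(y):=\sum_{l\in\mathbb Z}e^{-\theta(l+y)^2/2}=\sqrt{\frac{2\pi}\theta}\Big(1+2\sum_{l\ge1}\rho^{l^2}\cos2\pi ly\Big)=\sqrt{\frac{2\pi}\theta}\,e^{2\rho\cos2\pi y+\mathcal O(\rho^2)}.
$$

We have $G(y)\le p(0)\vartheta(y)$ for all $y$. For $|y|\le2$, the distribution on $\mathbb Z$ proportional to $e^{-\theta(l+y)^2/2}$ has second moment $\mathcal O(1/\theta)$. In that range, therefore,

$$
G(y)\ge\big(1-\mathcal O(m^{-8}\log m)\big)\,p(0)\vartheta(y).
$$

Let $c_w=\cos(2\pi M_w/L)$. For each edge and each $r$, the two choices of $s$ give $\sum_s\cos2\pi y_{(u,v,s,r)}=-2c_uc_v$. Since $|\mathcal J|\rho^2\le m$, there is a number $C$, independent of $M$, such that

$$
\prod_{j\in\mathcal J}p(0)\vartheta(y_j)=C\exp\big(8R\rho\,\mathrm{cut}(c)+\mathcal O(m)\big).
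$$

For any $b$, the event $\{\mathrm{cut}(c)\le b\}$ thus has total weight at most $C\exp(8R\rho b+\mathcal O(m))$ in Eq. (A.5).

Given a maximum cut $c^*\in\{\pm1\}^m$, let $M^*_w=0$ if $c_w^*=1$, and $M^*_w=L/2$ otherwise. At $M^*$, every $|y_j|\le2$, and every $p(M_w^*)\ge1/(16m^4)$. Hence $M^*$ has weight at least $C\exp(8R\rho\,\mathrm{OPT}-\mathcal O(m\log m))$.

Compare this with the upper bounds for $b=\mathrm{OPT}-\frac14$ and $b=\mathrm{OPT}$. Using $R\rho=\Theta(m^2)$ and Eq. (A.4), we find

$$
P\big(\mathrm{cut}(c)\le\mathrm{OPT}-\tfrac14\big)\le e^{-\Omega(m^2)},\qquad P(M=M^*)\ge e^{-\mathcal O(m\log m)}. \tag{A.6}
$$

*Step 4: proof of (i).* Round the weights $\nu_i(x)$ to rationals with relative error $N^{-2}$. This changes $P$ by $\mathcal O(1/N)$ in total variation, and the rounded instance can be built in time polynomial in $m$. Run the supposed sampler, and round $\mathrm{cut}(c)$ to the nearest integer. By Eq. (A.6), the result is $\mathrm{OPT}$ with probability at least $2/3$. Hence $\mathsf{NP}\subseteq\mathsf{BPP}$, which implies $\mathsf{NP}=\mathsf{RP}$.

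*Step 5: proof of (ii).* Take the graph on $[m]$ whose only edge is $\{1,2\}$. By Eq. (A.6), both $\{c_1>0\}$ and $\{c_1<0\}$ have probability at least $e^{-\mathcal O(m\log m)}$. Let $\mathcal A$ be one of them with $P(\mathcal A)\le1/2$.

One update changes $c_1$ by at most $4\pi/L\le1/2$. The chain can therefore leave $\mathcal A$ only from a state with $|c_1|\le1/2$, where $\mathrm{cut}(c)\le\mathrm{OPT}-1/4$. If the chain starts from $P(\cdot\mid\mathcal A)$, its law is at most $P/P(\mathcal A)$ at all times. By Eq. (A.6), it leaves $\mathcal A$ within $t$ steps with probability at most $te^{-\Omega(m^2)}$. For each $t$, the same bound holds from some initial state in $\mathcal A$. Coming within $1/4$ of $P$ requires leaving $\mathcal A$ with probability at least $1/4$, and $m^2=N^{2/31}$. $\square$

### A.5 Auxiliary Lemmas

We keep the notation of Appendix A.3 and use two classical facts (see Prékopa, 1973). First, convolutions of log-concave functions are log-concave. Second, the Prékopa–Leindler inequality states that if nonnegative measurable functions satisfy $f_3(\frac{x+y}2)\ge\sqrt{f_1(x)f_2(y)}$ for all $x,y$, then $\int f_3\ge(\int f_1\int f_2)^{1/2}$.

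**Lemma A.3 (The central cell).** *For $I\subseteq[n]$, let $\gamma_I=A(I)^{-1}\prod_{i\in I}\cos_+t_i\cdot\gamma$. Then $\mathbb E_{\gamma_I}t_j^2\le\tau$ for every $j\in[n]$, and $\gamma_I(B^c)\le\delta$.*

*Proof.* The function $\Phi(y)=\mathbb E\prod_{i\in I}\cos_+\langle g+y,v_i\rangle$ is even and log-concave, so it is largest at $0$. Hence

$$
\mathbb E_{\gamma_I}e^{\langle y,g\rangle}=e^{\|y\|^2/2}\,\Phi(y)/\Phi(0)\le e^{\|y\|^2/2}.
$$

Each $t_j$ is thus centered and sub-Gaussian with variance proxy $\tau$. This gives the first claim, and a union bound gives the second. $\square$

**Lemma A.4 (The remaining cells).** *For every $I\subseteq[n]$,*

$$
\mathbb E\Big[\mathbf 1_{B^c}\prod_{i\in I}|\cos t_i|\Big]\le3\delta A(I).
$$

*Proof.* For $\ell\in\mathbb Z^I$, let $A_\ell=\mathbb E\prod_{i\in I}\cos_+(t_i-\pi\ell_i)$, so that $A_0=A(I)$. We have $|\cos t|=\sum_{l\in\mathbb Z}\cos_+(t-\pi l)$, and by Lemma A.3 the cell $\ell=0$ contributes at most $\delta A_0$ on $B^c$. It suffices to prove

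$$
\sum_{\ell\ne0}A_\ell\le2\delta A_0. \tag{A.7}
$$

Below we consider only those $\ell$ with $A_\ell>0$.

*Step 1: comparing one cell with the central cell.* We apply the Prékopa–Leindler inequality in the manner of Maurey (1991). Define

$$
y_\ell(g)=\big(g,\,(\langle g,v_i\rangle-\pi\ell_i)_{i\in I}\big),\qquad U(g,r)=\frac12\|g\|^2-\sum_{i\in I}\log\cos_+r_i.
$$

Up to a factor independent of $\ell$, we have $A_\ell=\int e^{-U(y_\ell(g))}\mathrm dg$. Let $b=(g_\ell,r_\ell)$ be the mean of $y_\ell(g)$ under the density proportional to $e^{-U(y_\ell(g))}$. Then

$$
r_{\ell,i}=\langle g_\ell,v_i\rangle-\pi\ell_i\in[-\pi/2,\pi/2]. \tag{A.8}
$$

The function $U$, which may take the value $+\infty$, is even. It is also $1$-strongly convex, because $(-\log\cos)''\ge1$. Therefore, for all $y,y'$,

$$
U(y)+U(y')\ge2U\Big(\frac{y-y'}2\Big)+\frac{\|y+y'\|^2}4\ge2U\Big(\frac{y-y'}2\Big)+\langle b,y+y'\rangle-\|b\|^2.
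$$

Let $f(g)=\exp(-U(y_\ell(g))+\langle b,y_\ell(g)\rangle)$. Since $\frac12(y_\ell(g)-y_\ell(g'))=y_0(\frac{g-g'}2)$, we obtain

$$
\sqrt{f(g)f(g')}\le e^{\|b\|^2/2}\exp\Big(-U\Big(y_0\Big(\frac{g-g'}2\Big)\Big)\Big).
$$

The Prékopa–Leindler inequality for $f$ and $f(-\,\cdot)$ gives $\int f\le e^{\|b\|^2/2}\int e^{-U\circ y_0}$. Jensen's inequality gives $\int f\ge e^{\|b\|^2}\int e^{-U\circ y_\ell}$. Together, these imply

$$
A_\ell\le A_0\,e^{-\|g_\ell\|^2/2}\,e^{-\|r_\ell\|^2/2}. \tag{A.9}
$$

*Step 2: summing over cells.* Let $K=\{h:|\langle h,v_i\rangle|\le1/6\text{ for all }i\in I\}$. This set is symmetric, and $\gamma(K)\ge1-2Ne^{-1/(72\tau)}=1/2$. Hence

$$
\gamma(g_\ell+K)=e^{-\|g_\ell\|^2/2}\int_K\cosh\langle g_\ell,h\rangle\,\gamma(\mathrm dh)\ge\tfrac12e^{-\|g_\ell\|^2/2}.
$$

Combining this with Eq. (A.9) yields

$$
\sum_{\ell\ne0}A_\ell\le2A_0\int S(g)\,\gamma(\mathrm dg),\qquad S(g)=\sum_{\ell\ne0}\mathbf 1_{\{g\in g_\ell+K\}}\,e^{-\|r_\ell\|^2/2}.
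$$

We claim that $S\le\mathbf 1_{B^c}$. Fix $g$, and let $\ell$ contribute to $S(g)$. By Eq. (A.8), every $i\in I$ satisfies

$$
|t_i-\pi\ell_i-r_{\ell,i}|\le\tfrac16,\qquad\text{and hence}\qquad|t_i-\pi\ell_i|\le\tfrac\pi2+\tfrac16.
$$

Some $\ell_i$ is nonzero, so some $|t_i|\ge\frac\pi2-\frac16>1$. Thus $S$ vanishes on $B$.

For each $i$, at most two integers $l$ satisfy $|t_i-\pi l|\le\frac\pi2+\frac16$. Call $i$ *ambiguous* if there are two, and let $D$ be the number of ambiguous indices. At most $2^D$ vectors $\ell$ contribute to $S(g)$.

At an ambiguous index, the two distances sum to $\pi$, so each is at least $\frac\pi2-\frac16$. Every contributing $\ell$ then has $|r_{\ell,i}|\ge\frac\pi2-\frac13$, and so $e^{-r_{\ell,i}^2/2}<\frac12$. Each term of $S(g)$ is therefore at most $2^{-D}$, which proves the claim.

Lemma A.3 with $I=\emptyset$ gives $\gamma(B^c)\le\delta$, and Eq. (A.7) follows. $\square$
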